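\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Sharp importance sampling costs for initializing many short Markov chains from the mode of a strongly log-concave target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The many-short-chains (MSC) estimator of Brown (2024) replaces a mixing time by the second moment of an importance weight. For a $d$-dimensional posterior with an isotropic Gaussian prior, a smooth log-concave likelihood and condition number $\kappa$, Brown bounds this moment by $\kappa^d$, and a standard density comparison gives $\kappa^{d/2}$. This paper finds the best possible bound, up to a factor $6\kappa^2 d^{3/2}$, over all proposals built from the mode and the curvature bounds. Its base is explicit, is asymptotic to $(27\kappa/64)^{1/2}$ for large $\kappa$, and is attained by retuning Brown's Gaussian proposal. We then determine the number of non-adaptive density evaluations that any method needs, in the worst case and given the mode, to estimate a coordinate of the posterior mean. For fixed $\kappa$ it is $[(\kappa+1)/(2\sqrt{\kappa})]^{d+o(d)}$. A water-filling formula gives the exponent for anisotropic priors whose eigenvalues, scaled by the likelihood's curvature bound, lie in a fixed positive interval. The lower bound persists for the MSC estimator with $e^{o(d)}$ Metropolis-Hastings chains of length $o(d)$ whose proposals and return set do not depend on the target.
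\end{abstract}

\section{Introduction}

Parallel computation makes it attractive to estimate integrals with respect to a target distribution $\Pi$ from many short Markov chains. The many-short-chains (MSC) estimator of \citet{brown} does so with a non-asymptotic guarantee and without a mixing time. It draws $N$ points from a proposal $Q$, resamples them with the weights $w = d\Pi/dQ$, and runs each chain until it returns to a set given by a drift condition. The guarantee requires $N$ to be large compared with $\int w \, d\Pi$.

The dependence on the dimension $d$ therefore rests largely on this integral. For a Gaussian prior and a smooth log-concave likelihood, \citet[Proposition 5]{brown} bounds it using a Gaussian proposal centered at the posterior mode. When the prior is isotropic and the condition number is $\kappa$, the best case of that bound is $\kappa^d$. We ask how far it can be lowered by a better analysis, by a better proposal, or by a different way of using the $N$ evaluations.

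Our first contribution answers the first two questions for isotropic priors. Section~\ref{section:moments} shows that the R\'enyi divergence of the target from Brown's proposal is at most the \textit{sum} of the divergences of the flattest and the steepest Gaussian in the class. At the right tuning, no proposal that depends only on the mode and the curvature bounds improves on the resulting moment bound by more than a factor polynomial in $d$ and $\kappa$. The extremal negative log-likelihood is a multiple of the squared distance to a circular cone.

Our second contribution answers the third question, for isotropic and anisotropic priors. Section~\ref{section:size} considers every estimator that knows the mode and evaluates the density and its derivatives in one parallel round. For fixed $\kappa$ and an isotropic prior, estimating a coordinate of the mean takes
\[
\left( \frac{\kappa+1}{2\sqrt{\kappa}} \right)^{d+o(d)}
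\]
evaluations in the worst case, and importance sampling achieves this. We also obtain the exact exponent for any spectrum in a fixed positive interval, and we apply the lower bound to the MSC estimator with short Metropolis-Hastings chains whose proposals do not depend on the target. Section~\ref{section:toy} compares the constants and Section~\ref{section:logistic} applies the upper bounds to logistic regression.

For a given target and proposal, the roles of $\int w \, d\Pi$ and of the Kullback-Leibler divergence are well understood \citep{agapiou, chatterjee, sanz}. For the class studied here, the best earlier bound we know is $\kappa^{d/2}$, from enclosing the potential between two quadratics. This is the comparison used to initialize log-concave samplers, where the density ratio is taken in the opposite direction (\citealp[Section 3.2]{dwivedi}; \citealp[Lemma 3.12]{zhang}). It is also known that adaptivity matters. \citet{mathe} separate adaptive from non-adaptive integration for another class of log-concave densities. \citet{dogariu} determines the order of the number of parallel rounds needed for sampling at a fixed condition number, with a lower bound that, like ours, allows a known mode and all derivatives. Fully sequential sampling needs only $d^{o(1)}$ gradient queries at a fixed condition number and accuracy \citep[see][]{zou}. To our knowledge, the exact exponents below are new. Section~\ref{section:conclusion} describes what remains open.

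\section{The initialization problem}
\label{section:problem}

The MSC estimator draws independent $Y_1, \ldots, Y_N \sim Q$ and starts $M$ chains with invariant distribution $\Pi$ independently from
\[
\Pi_Y^N = \frac{\sum_{j=1}^N w(Y_j) \delta_{Y_j}}{\sum_{j=1}^N w(Y_j)}.
\]
A chain started in a chosen set $C$ reports the sum of $\varphi$ along its path up to its first return to $C$. Any other chain reports zero, and the $M$ reports are averaged. For $\alpha > 1$, define
\[
\rho_\alpha(\Pi, Q) = \int \left( \frac{d\Pi}{dQ} \right)^{\alpha} dQ,
\]
with $\rho_\alpha = \infty$ unless $\Pi \ll Q$. Then $(\alpha-1)^{-1} \log \rho_\alpha$ is the R\'enyi divergence and $\rho_2 = \int w \, d\Pi$. Under a drift condition, \citet[Proposition 1]{brown} bounds the mean squared bias by $\rho_2/N$ times a constant determined by the drift condition and $C$.

The targets in \citet[Proposition 5]{brown} have densities proportional to $\exp[-\ell_0(z) - z^T \Sigma^{-1} z/2]$ on $\R^d$. Here $\Sigma$ is positive-definite and $\ell_0$ is twice continuously differentiable with $0 \preceq \nabla^2 \ell_0 \preceq H$ for $H = \lambda^* I$. We allow any positive-definite $H$. Let $z^*$ be the mode and write
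\[
\Sigma^{1/2} H \Sigma^{1/2} = O \Lambda O^T, \qquad \Lambda = \diag(\lambda_1, \ldots, \lambda_d), \qquad \kappa_i = 1 + \lambda_i,
\]
with $O$ orthogonal. The substitution $z = z^* + \Sigma^{1/2} O x$ preserves divergences and gives exactly the following class.

\begin{assumption}
\label{assumption:curvature}
(Curvature condition)
The target has density $Z^{-1} e^{-f}$ with $f(x) = |x|^2/2 + \ell(x)$, where $\ell$ is twice continuously differentiable, $\ell(0) = 0$, $\nabla \ell(0) = 0$, and $0 \preceq \nabla^2 \ell \preceq \Lambda$.
\end{assumption}

Let $\F(\Lambda)$ be the set of these targets. A proposal built from $z^*$, $\Sigma$ and $H$ becomes one distribution $Q$ that has to serve all of $\F(\Lambda)$. The \textit{isotropic} case is $\Lambda = \lambda I$, with $\kappa = 1 + \lambda > 1$. We write $|\cdot|$ for the Euclidean norm and $\norm{x}_A^2 = x^T A x$.

In these coordinates Brown's proposal is $N(0, \tau I)$ with $\tau = 1/2 + h \in (1/2, 1]$, and the bound to be improved is
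\begin{equation}
\label{eq:brown}
\rho_2(\Pi, N(0, \tau I)) \le \prod_{i=1}^d \frac{\kappa_i \tau}{\sqrt{2\tau - 1}}.
\end{equation}
The right side is smallest at $\tau = 1$. There the standard comparison $|x|^2/2 \le f(x) \le \norm{x}_{I+\Lambda}^2/2$ already gives $\rho_2 \le \sup w \le \prod_i \sqrt{\kappa_i}$.

\section{Moment analysis of the importance weights}
\label{section:moments}

This section leads to Theorem~\ref{theorem:moments}, the sharp form of \eqref{eq:brown} in the isotropic case. For $\tau > 1 - 1/\alpha$, define
\[
B_\alpha(\kappa, \tau) = \frac{(\kappa \tau^2)^{\alpha/2}}{\sqrt{[1 + \alpha(\tau - 1)][1 + \alpha(\kappa\tau - 1)]}}.
\]
We begin with an upper bound for every $\Lambda$.

\begin{proposition}
\label{proposition:upper}
Let $\alpha > 1$, $\eta > 0$, and $Q = N(0, \diag(\tau_i))$ with $\tau_i = 1 - 1/\alpha + \eta \lambda_i/\kappa_i$. Then every $\Pi \in \F(\Lambda)$ satisfies
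\[
\rho_\alpha(\Pi, Q) \le \prod_{i=1}^d B_\alpha(\kappa_i, \tau_i) = \rho_\alpha\big(N(0, I), Q\big) \, \rho_\alpha\big(N(0, (I + \Lambda)^{-1}), Q\big).
\]
\end{proposition}

In the isotropic case this covers $N(0, \tau I)$ for all $\tau > 1 - 1/\alpha$, so with $\alpha = 2$ it covers all of Brown's proposals. One might expect the larger of the two Gaussian factors to be the worst case. The next result shows that their product is needed, and it also bounds arbitrary proposals from below. Let $\tau_\alpha$ be the solution in $(1/\kappa, 1)$ of
\begin{equation}
\label{eq:tau}
\frac{1}{1 - \tau} - \frac{1}{\kappa\tau - 1} = 2\alpha.
\end{equation}
The left side increases from $-\infty$ to $\infty$, so the solution is unique. It exceeds $1 - 1/\alpha$ because $1/(1-\tau_\alpha) > 2\alpha$.

\begin{proposition}
\label{proposition:cone}
Let $d \ge 2$, $\alpha > 1$, and $\Delta = 2 \kappa^\alpha (2d)^{(\alpha+1)/2}$.
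\begin{enumerate}
\item[(a)] If $1/\kappa \le \tau \le 1$ and $\tau > 1 - 1/\alpha$, then
\[
\sup_{\Pi \in \F(\lambda I)} \rho_\alpha(\Pi, N(0, \tau I)) \ge B_\alpha(\kappa, \tau)^d / \Delta.
\]
\item[(b)] For every probability measure $Q$ on $\R^d$,
\[
\sup_{\Pi \in \F(\lambda I)} \rho_\alpha(\Pi, Q) \ge B_\alpha(\kappa, \tau_\alpha)^d / \Delta.
\]
\end{enumerate}
Both bounds hold with the supremum restricted to infinitely differentiable $\ell$ that vanish near the origin.
\end{proposition}

By the last sentence, (b) also applies to proposals that use all derivatives at the mode, such as the Laplace approximation. The two propositions together give the first main result.

\begin{theorem}
\label{theorem:moments}
For all $d \ge 2$, $\kappa = 1 + \lambda > 1$ and $\alpha > 1$,
\[
\frac{B_\alpha(\kappa, \tau_\alpha)^d}{2\kappa^\alpha (2d)^{(\alpha+1)/2}}
\le \inf_Q \sup_{\Pi \in \F(\lambda I)} \rho_\alpha(\Pi, Q)
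\le B_\alpha(\kappa, \tau_\alpha)^d,
\]
and the upper bound holds for $Q = N(0, \tau_\alpha I)$. In particular,
\[
\frac{B^d}{6\kappa^2 d^{3/2}} \le \inf_Q \sup_{\Pi \in \F(\lambda I)} \int w \, d\Pi \le B^d,
\]
where
\[
B = \frac{\kappa \tau_2^2}{\sqrt{(2\tau_2 - 1)(2\kappa\tau_2 - 1)}}, \qquad
\tau_2 = \frac{3(\kappa+1) + \sqrt{9(\kappa+1)^2 - 32\kappa}}{8\kappa}.
\]
\end{theorem}

Brown's family thus contains a proposal with the optimal exponential rate, namely $h = \tau_2 - 1/2$. Mixtures and heavy tails cannot lower the base $B$.

\section{Sample size results for arbitrary one-round estimators}
\label{section:size}

A large second moment does not by itself make an estimator fail, so we now study the estimation error. A \textit{one-round estimator} with $N$ evaluations is given $\Lambda$ and the restriction of $f$ to the unit ball. It chooses at most $N$ points, with any joint distribution. It then observes $f$ and all existing derivatives of $f$ at these points, and returns any measurable function of its information and its random seed. Self-normalized importance sampling, its quasi-Monte Carlo versions and quadrature rules centered at the mode are examples.

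For $\nu > 0$, set
\[
b_i = \max\{ \sqrt{\kappa_i}, \nu \lambda_i \}, \qquad a_i = \min\{ b_i, \kappa_i \},
\]
and fix $\nu$ by the equation
\begin{equation}
\label{eq:water}
\sum_{i=1}^d \frac{a_i + b_i - 1 - \kappa_i}{\lambda_i} = 0.
\end{equation}
The left side is continuous in $\nu$. It is a negative constant for small $\nu$, is strictly increasing afterwards, and is positive at $\nu = 1 + 1/\min_i \lambda_i$. Hence there is exactly one solution, and it lies below this value. Define
\[
L = \frac12 \sum_{i=1}^d \log \frac{a_i b_i}{\kappa_i}, \qquad Q_* = N(0, \diag(b_i/\kappa_i)).
\]
In the isotropic case $a_i = b_i = (\kappa+1)/2$ and $L = d \log[(\kappa+1)/(2\sqrt{\kappa})]$.

\begin{assumption}
\label{assumption:spectrum}
(Bounded spectrum)
All $\lambda_i$ lie in an interval $[\lambda_-, \lambda_+] \subset (0, \infty)$ that does not depend on $d$.
\end{assumption}

Below, the constant $c > 0$ and the meaning of ``large $d$'' depend only on $\lambda_-$, $\lambda_+$ and $\e$. We first show that slightly more than $e^L$ samples are enough.

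\begin{proposition}
\label{proposition:kl}
For every $\Lambda$ and every $\Pi \in \F(\Lambda)$, we have $\KL(\Pi \| Q_*) \le L$. Suppose also that Assumption~\ref{assumption:spectrum} holds, $\e \in (0,1)$, $d$ is large, and $N \ge e^{L + \e d}$. Then with the proposal $Q_*$, for each $\varphi \in L^2(\Pi)$,
\[
\Prob\left( \left| \int \varphi \, d\Pi_Y^N - \int \varphi \, d\Pi \right| > e^{-cd} \norm{\varphi}_{L^2(\Pi)} \right) \le e^{-cd}.
\]
\end{proposition}

With slightly fewer evaluations, every one-round estimator fails on some target.

\begin{proposition}
\label{proposition:lower}
Suppose Assumption~\ref{assumption:spectrum} holds, $\e \in (0,1)$, and $d$ is large. For every one-round estimator $\hat m$ with $N \le e^{L - \e d}$ evaluations, there is $\Pi \in \F(\Lambda)$ with an infinitely differentiable density such that
\[
\Prob\left( \left| \hat m - \int x_1 \, \Pi(dx) \right| \ge c\sqrt{d} \right) \ge 1 - \e.
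\]
Moreover, $\sup_{\Pi \in \F(\Lambda)} \KL(\Pi \| Q) \ge L - \e d$ for every probability measure $Q$.
\end{proposition}

Every target has $\int |x|^2 d\Pi \le d$. Below the threshold, the worst-case error is therefore of the same order as that of simply reporting the mode. Letting $\e$ decrease to zero in the two propositions gives the second main result.

\begin{theorem}
\label{theorem:size}
Let $N_*$ be the least $N \ge 1$ for which some one-round estimator is within $1$ of $\int x_1 \Pi(dx)$ with probability at least $1/2$ for every $\Pi \in \F(\Lambda)$. Uniformly over $\Lambda$ satisfying Assumption~\ref{assumption:spectrum}, as $d \to \infty$,
\[
\log N_* = L + o(d), \qquad \inf_Q \sup_{\Pi \in \F(\Lambda)} \KL(\Pi \| Q) = L + o(d).
\]
In the isotropic case with fixed $\kappa$, $N_* = [(\kappa+1)/(2\sqrt{\kappa})]^{d + o(d)}$.
\end{theorem}

The MSC estimator uses more than one round. However, all points that a short Metropolis-Hastings chain could visit can often be listed in advance, as in the pre-fetching method of \citet{brockwell}.

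\begin{corollary}
\label{corollary:msc}
Suppose Assumption~\ref{assumption:spectrum} holds, $\e \in (0,1)$, and $d$ is large. Consider the MSC estimator of $\int x_1 \Pi(dx)$ with Metropolis-Hastings chains, where $Q$, $C$ and the proposal kernel do not depend on the target in $\F(\Lambda)$. Let $T$ be a positive integer with
\[
N M 2^T \le e^{L - \e d}.
\]
Then for some $\Pi \in \F(\Lambda)$, with probability at least $1 - \e$, either a chain runs for more than $T$ steps or the error is at least $c\sqrt{d}$.
\end{corollary}

This includes random-walk, independence and autoregressive proposals. With $M = e^{o(d)}$ such chains of length $o(d)$, the initialization still needs $e^{L - o(d)}$ samples.

\section{Toy example: Isotropic priors}
\label{section:toy}

The table lists the base of each exponential in $d$, together with the tuning from Theorem~\ref{theorem:moments}.

\begin{center}
\begin{tabular}{lccc}
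\hline
 & $\kappa = 2$ & $\kappa = 10$ & $\kappa = 100$ \\
\hline
Bound \eqref{eq:brown} at its best tuning $h = 1/2$ & 2 & 10 & 100 \\
Standard density comparison & 1.414 & 3.162 & 10 \\
Optimal second moment (Theorem~\ref{theorem:moments}) & 1.113 & 2.126 & 6.517 \\
Optimal sample size (Theorem~\ref{theorem:size}) & 1.061 & 1.739 & 5.050 \\
\hline
Tuning $h = \tau_2 - 1/2$ & 0.320 & 0.259 & 0.251 \\
\hline
\end{tabular}
\end{center}

As $\kappa \to \infty$, the best tuning for the second moment tends to $h = 1/4$, and $B \sim (27\kappa/64)^{1/2}$. The proposal $Q_*$ also belongs to Brown's family, with $h = 1/(2\kappa)$. The two criteria thus select different proposals, and neither selects $h = 1/2$.

The improvement also changes the scaling for weak likelihoods. With $h = 1/(2\kappa)$, Proposition~\ref{proposition:upper} gives
\[
\int w \, d\Pi \le \left( 1 + \frac{\lambda^2}{4\kappa} \right)^d \le e^{d\lambda^2/4}.
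\]
This is bounded when $\lambda = O(d^{-1/2})$, whereas $\kappa^d$ and $\kappa^{d/2}$ are bounded only when $\lambda = O(d^{-1})$.

\section{Initializing the P\'olya-Gamma Gibbs sampler}
\label{section:logistic}

Consider Bayesian logistic regression with prior $N(0, \Sigma)$ and a design matrix $X$ of full column rank, in the setting of \citet[Section 6]{brown}. The Hessian of the negative log-likelihood is at most $H = X^T X/4$. Let $\kappa_i$ be the eigenvalues of $I + \Sigma^{1/2} H \Sigma^{1/2}$ and let $\Sigma_1 = (\Sigma^{-1} + H)^{-1}$. Proposition~\ref{proposition:upper} with $\alpha = 2$ and $\eta = 1/4$ shows that the proposal $N(z^*, (3\Sigma - \Sigma_1)/4)$ satisfies
\[
\int w \, d\Pi \le \prod_{i=1}^d \frac{(3\kappa_i - 1)^2}{8(\kappa_i - 1)\sqrt{3\kappa_i}}.
\]
Each factor is asymptotic to $(27\kappa_i/64)^{1/2}$ for large $\kappa_i$. The bound does not involve the Markov kernel, so it can be inserted directly in the MSC bias bound for the P\'olya-Gamma chain.

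If every $\lambda_i \ge 5$, equation \eqref{eq:water} is solved by $\nu = 1/2 + d^{-1} \sum_i \lambda_i^{-1}$, since then $\sqrt{\kappa_i} \le \nu\lambda_i \le \kappa_i$. In the original coordinates,
\[
Q_* = N(z^*, \nu(\Sigma - \Sigma_1)), \qquad e^L = \prod_{i=1}^d \frac{\nu \lambda_i}{\sqrt{\kappa_i}}.
\]
Our lower bounds concern the whole class $\F(\Lambda)$, and we do not claim that logistic likelihoods attain them. They show that a better exponent has to use more than the mode and the curvature bounds.

\section{Discussion and conclusions}
\label{section:conclusion}

For isotropic priors, the base $\kappa$ in the MSC initialization bound can be lowered to $B$, and no proposal built from the mode and the curvature bounds lowers it further. Giving up the second moment reduces the required sample size to $e^{L + o(d)}$, which is the limit for all one-round methods.

Several questions remain. For anisotropic priors we have found the exponent of the sample size under Assumption~\ref{assumption:spectrum}, but only an upper bound on the second moment. We have not optimized the polynomial factor in Theorem~\ref{theorem:moments} or the $o(d)$ term in Theorem~\ref{theorem:size}. Finally, Corollary~\ref{corollary:msc} does not cover Gibbs samplers or gradient-based proposals. For those kernels Theorem~\ref{theorem:moments} limits what an analysis through $\int w \, d\Pi$ can guarantee, but the actual error may be smaller.

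\appendix

\section{Supporting technical results for Section~\ref{section:moments}}

Under Assumption~\ref{assumption:curvature}, $\nabla \ell(x) = Gx$ with $G = \int_0^1 \nabla^2 \ell(sx) \, ds$. Since $0 \preceq G \preceq \Lambda$, we have $G \Lambda^{-1} G \preceq G$. This gives the familiar co-coercivity inequality
\begin{equation}
\label{eq:coco}
\norm{\nabla \ell(x)}_{\Lambda^{-1}}^2 \le \ip{x}{\nabla \ell(x)}.
\end{equation}
Integrating it along a suitable curve compares $\ell$ at any two points.

\begin{lemma}
\label{lemma:twopoint}
Under Assumption~\ref{assumption:curvature}, for all $x, y \in \R^d$ and $t \in (0,1)$,
\[
\ell(x) \le \ell(y) + \frac{\norm{x - ty}_\Lambda^2}{2(1 - t^2)}.
\]
\end{lemma}

\begin{proof}
Let $v = (x - ty)/(1 - t^2)$ and $z(s) = sv + (x - v)/s$ for $s \in [t, 1]$. Then $z(t) = y$, $z(1) = x$, and $z' = 2v - z/s$. By \eqref{eq:coco},
\[
\frac{d}{ds} \ell(z(s)) \le 2\ip{\nabla \ell(z)}{v} - \frac{1}{s} \norm{\nabla \ell(z)}_{\Lambda^{-1}}^2 \le s \norm{v}_\Lambda^2.
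\]
Integrate over $[t, 1]$.
\end{proof}

We combine this with the Pr\'ekopa-Leindler inequality. It states that if $p \in (0,1)$ and non-negative measurable functions satisfy $g_0(pu + (1-p)v) \ge g_1(u)^p g_2(v)^{1-p}$ for all $u, v \in \R^d$, then $\int g_0 \ge (\int g_1)^p (\int g_2)^{1-p}$. Using it with a Gaussian $g_2$ to compare two exponential integrals is an idea from \citet{bobkovledoux} and \citet{bgl}.

\begin{proof}[Proof of Proposition~\ref{proposition:upper}]
Choose $t \in (0,1)$ with $t^2/(1 - t^2) = \alpha\eta/(\alpha - 1)$ and define
\[
\omega_i = 1 + \frac{\lambda_i}{1 - t^2} = \frac{\alpha \kappa_i \tau_i}{\alpha - 1}, \qquad
s_i = \frac{t(\omega_i - 1)}{\omega_i}, \qquad
r_i = \frac{t^2(\omega_i - 1)}{\omega_i}.
\]
Since $t^2(\omega_i - 1) = \omega_i - \kappa_i$ and $s_i^2 = r_i(1 - 1/\omega_i)$,
\begin{equation}
\label{eq:rs}
r_i = 1 - \frac{\alpha - 1}{\alpha\tau_i}, \qquad
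\alpha^2 s_i^2 = \frac{[1 + \alpha(\tau_i - 1)][1 + \alpha(\kappa_i\tau_i - 1)]}{\kappa_i \tau_i^2}.
\end{equation}
Put $F(y) = \ell(y) + \sum_i r_i y_i^2/2$. The first identity in \eqref{eq:rs} gives
\begin{equation}
\label{eq:rho}
\rho_\alpha(\Pi, Q) = Z^{-\alpha} \prod_i (2\pi\tau_i)^{(\alpha-1)/2} \int e^{-\alpha F(y)} dy,
\end{equation}
and the integral is finite because $\ell \ge 0$ and $r_i > 0$.

Completing the square,
\[
x_i^2 + (\omega_i - 1)(x_i - t y_i)^2 = \omega_i (x_i - s_i y_i)^2 + r_i y_i^2.
\]
Lemma~\ref{lemma:twopoint} therefore implies $f(x) \le F(y) + \sum_i \omega_i (x_i - s_i y_i)^2/2$. Take $x = u/\alpha + (1 - 1/\alpha)v$ and $y_i = u_i/(\alpha s_i)$. Since $(1 - 1/\alpha)\omega_i = \kappa_i\tau_i$, we obtain
\[
e^{-f(u/\alpha + (1 - 1/\alpha)v)} \ge \left[ e^{-\alpha F(y(u))} \right]^{1/\alpha} \left[ e^{-\sum_i \kappa_i \tau_i v_i^2/2} \right]^{1 - 1/\alpha}.
\]
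The Pr\'ekopa-Leindler inequality with $p = 1/\alpha$ yields
\[
Z^\alpha \ge \prod_i \left[ \alpha s_i \left( \frac{2\pi}{\kappa_i\tau_i} \right)^{(\alpha-1)/2} \right] \int e^{-\alpha F(y)} dy.
\]
By \eqref{eq:rho} and \eqref{eq:rs},
\[
\rho_\alpha(\Pi, Q) \le \prod_i \frac{(\kappa_i\tau_i^2)^{(\alpha-1)/2}}{\alpha s_i} = \prod_i B_\alpha(\kappa_i, \tau_i).
\]
The stated equality follows from the one-dimensional Gaussian integral
\[
\rho_\alpha(N(0, 1/k), N(0, \tau)) = \frac{(k\tau)^{\alpha/2}}{\sqrt{1 + \alpha(k\tau - 1)}}
\]
with $k = 1$ and $k = \kappa_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition:cone}]
Given $\tau \in [1/\kappa, 1]$, choose $\theta_0 \in [0, \pi/2]$ with $1 + \lambda \sin^2\theta_0 = 1/\tau$. For a unit vector $v$, let $K_v$ be the closed convex cone with axis $v$ and half-angle $\theta_0$. Let $\Pi_v$ be the target with
\[
\ell(x) = \frac{\lambda}{2} \operatorname{dist}(x, K_v)^2.
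\]

This $\ell$ is not twice differentiable, so we first approximate it. Replace $K_v$ by its closed $2\delta$-neighborhood and convolve the resulting function with a smooth probability density supported in the ball of radius $\delta$. Half the squared distance to a convex set is convex with a $1$-Lipschitz gradient. The result therefore satisfies Assumption~\ref{assumption:curvature}, is smooth, and vanishes near the origin. As $\delta \to 0$, the normalized densities converge pointwise, using dominated convergence for the normalizing constants. By Fatou's lemma, each supremum in the proposition is at least the corresponding $\rho_\alpha(\Pi_v, Q)$, for every $v$.

If $x$ makes the angle $\theta$ with $v$, then $f(x) = g(\theta)|x|^2/2$, where
\[
g(\theta) = \cos^2 u + \kappa \sin^2 u, \qquad u = \min\{ (\theta - \theta_0)_+, \pi/2 \}.
\]
Let $\sigma(d\theta) = c_d \sin^{d-2}\theta \, d\theta$ be the law of this angle for a uniform direction. Here
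\[
c_d = \frac{\Gamma(d/2)}{\sqrt{\pi} \, \Gamma((d-1)/2)} \le \sqrt{\frac{d}{2\pi}}.
\]
Integrating out the radius, the angle has law $g^{-d/2} d\sigma/Z_0$ under $\Pi_v$, with $Z_0 = \int g^{-d/2} d\sigma$.

For $k_0, k_1 > 0$, the Cauchy-Schwarz inequality and its equality case give
\begin{equation}
\label{eq:cs}
\max_{0 \le u \le \pi/2} \frac{\sin^2(\theta_0 + u)}{k_0 \cos^2 u + k_1 \sin^2 u} = \frac{\sin^2\theta_0}{k_0} + \frac{\cos^2\theta_0}{k_1}.
\end{equation}
With $(k_0, k_1) = (1, \kappa)$, this shows $\sin^2\theta/g(\theta) \le 1/(\kappa\tau)$ on $[\theta_0, \theta_0 + \pi/2]$. The bound extends to $[0, \pi]$, because on either side of that interval $g$ is constant and $\sin\theta$ is at most its value at the endpoint. Since $g \ge 1$ and $\tau \le 1$,
\[
Z_0 \le \pi c_d (\kappa\tau)^{-(d-2)/2} \le \pi c_d \kappa (\kappa\tau)^{-d/2}.
\]
We also have $\sigma([0, \theta]) \ge c_d \int_0^\theta \sin^{d-2} s \cos s \, ds \ge c_d \sin^d\theta/d$. As $\pi d \kappa^\alpha (\pi c_d)^{\alpha - 1} \le \Delta$, it follows that for every $\theta \in [0, \pi]$,
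\begin{equation}
\label{eq:cap}
\sigma([0, \theta]) \left( \frac{\tau^{d/2}}{Z_0} \right)^{\alpha} \ge \frac{1}{\Delta} \left[ (\kappa\tau^2)^{\alpha/2} \sin\theta \right]^d.
\end{equation}

For (a), set $k_0 = 1 + \alpha(\tau - 1)$, $k_1 = 1 + \alpha(\kappa\tau - 1)$, and
\[
k(\theta) = \alpha\tau g(\theta) - (\alpha - 1) = k_0 \cos^2 u + k_1 \sin^2 u.
\]
This function is positive and non-decreasing. Integrating out the radius, for every $\theta$,
\[
\rho_\alpha(\Pi_v, N(0, \tau I)) = \left( \frac{\tau^{d/2}}{Z_0} \right)^{\alpha} \int k^{-d/2} d\sigma
\ge \left( \frac{\tau^{d/2}}{Z_0} \right)^{\alpha} \frac{\sigma([0, \theta])}{k(\theta)^{d/2}}.
\]
The right side of \eqref{eq:cs} is now $(k_0 + \alpha\lambda\tau \sin^2\theta_0)/(k_0 k_1) = 1/(k_0 k_1)$. Taking $\theta = \theta_0 + u$ with the maximizing $u$ and applying \eqref{eq:cap} proves (a).

For (b), take $\tau = \tau_\alpha$ and let $A_v$ be the set of non-zero points within the angle $2\theta_0$ of $v$. Averaging over a uniform $v$ shows that $Q(A_v) \le \sigma([0, 2\theta_0])$ for some $v$. Since $g(2\theta_0) = 1/\tau$, we have $\Pi_v(A_v) \ge \sigma([0, 2\theta_0]) \tau^{d/2}/Z_0$. By H\"older's inequality and \eqref{eq:cap},
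\[
\rho_\alpha(\Pi_v, Q) \ge \frac{\Pi_v(A_v)^\alpha}{Q(A_v)^{\alpha - 1}} \ge \frac{1}{\Delta} \left[ (\kappa\tau^2)^{\alpha/2} \sin 2\theta_0 \right]^d.
\]
Write $a = 1 - \tau$ and $b = \kappa\tau - 1$, so that $\sin^2\theta_0 = a/(a+b)$. Equation \eqref{eq:tau} gives
\[
1 - \alpha a = \frac{a+b}{2b}, \qquad 1 + \alpha b = \frac{a+b}{2a}.
\]
Hence $\sin^2 2\theta_0 = 4ab/(a+b)^2 = 1/[(1 - \alpha a)(1 + \alpha b)]$, and $(\kappa\tau^2)^{\alpha/2} \sin 2\theta_0 = B_\alpha(\kappa, \tau_\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:moments}]
Apply Proposition~\ref{proposition:upper} with $\tau_i = \tau_\alpha$ and Proposition~\ref{proposition:cone}(b). For $\alpha = 2$, we have $\Delta \le 6\kappa^2 d^{3/2}$, and \eqref{eq:tau} becomes $4\kappa\tau^2 - 3(\kappa+1)\tau + 2 = 0$. This quadratic is negative at $1/\kappa$, so $\tau_2$ is its larger root.
\end{proof}

\section{Supporting technical results for Section~\ref{section:size}}

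We use three standard facts about a probability measure $\Pi$ with density proportional to $e^{-f}$, where $\nabla^2 f \succeq I$ \citep{bakry}. First, every $1$-Lipschitz $g$ satisfies
\begin{equation}
\label{eq:lip}
\Pi\left( \left| g - \int g \, d\Pi \right| \ge t \right) \le 2e^{-t^2/2}.
\end{equation}
The other two are the Talagrand and logarithmic Sobolev inequalities. For a Gaussian $\Gamma$ with density proportional to $e^{-g}$, they give
\begin{equation}
\label{eq:lsi}
\left| \int x \, d\Gamma - \int x \, d\Pi \right|^2 \le 2\KL(\Gamma \| \Pi) \le \int |\nabla f - \nabla g|^2 d\Gamma.
\end{equation}
The next lemma is a routine consequence of \eqref{eq:lip}.

\begin{lemma}
\label{lemma:concentration}
Let $\Pi$ be as above, on a Euclidean space of any dimension, with $\int |x|^2 d\Pi \le Kd$. Let $G$ be continuously differentiable with $|\nabla G(x)| \le K(|x| + \sqrt{d})$. For each $\beta > 0$, there are $c, d_0 > 0$, depending only on $K$ and $\beta$, such that $\Pi(|G - \int G \, d\Pi| \ge \beta d) \le e^{-cd}$ for $d \ge d_0$.
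\end{lemma}

\begin{proof}
By \eqref{eq:lip}, $\int |x|^4 d\Pi = O(d^2)$, and the centered ball of radius $(\sqrt{K} + 2)\sqrt{d}$ has probability at least $1 - 2e^{-2d}$. Let $\tilde G$ be $G$ composed with the projection onto this ball. Then $\tilde G$ is $O(\sqrt{d})$-Lipschitz, equals $G$ on the ball, and differs from $G$ by $O(|x|^2)$ outside it. By Cauchy-Schwarz the two means differ by $O(de^{-d})$. Apply \eqref{eq:lip} to $\tilde G$.
\end{proof}

In the remaining proofs, $c > 0$ may change from line to line.

\begin{proof}[Proof of Proposition~\ref{proposition:kl}]
Let $X \sim \Pi$, $I_i = \E[\partial_i f(X)^2]$, and $J_i = \kappa_i \E X_i^2$. Integration by parts gives
\[
\E[X_i \partial_i f(X)] = 1, \qquad I_i = \E[\partial_i^2 f(X)] \le \kappa_i.
\]
In particular, $\E|X|^2 \le \E\ip{X}{\nabla f(X)} = d$, and $I_i J_i \ge \kappa_i$ by Cauchy-Schwarz. The expectation of \eqref{eq:coco} is $\sum_i (I_i - 2 + \E X_i^2)/\lambda_i \le \sum_i (1 - \E X_i^2)$, that is,
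\begin{equation}
\label{eq:budget}
\sum_i \frac{I_i + J_i - 1 - \kappa_i}{\lambda_i} \le 0.
\end{equation}

Stam's inequality states that a density on $\R^d$ with Fisher information $\mathcal{I}$ has entropy at least $(d/2)\log(2\pi e d/\mathcal{I})$ \citep{stam, bakry}. The vector $(\sqrt{I_i} X_i)_i$ has Fisher information $d$. Hence $X$ has entropy at least $\frac12 \sum_i \log(2\pi e/I_i)$, and
\begin{align*}
\KL(\Pi \| Q_*)
&\le \frac12 \sum_i \left[ \log \frac{I_i b_i}{\kappa_i} + \frac{J_i}{b_i} - 1 \right]
\le L + \frac12 \sum_i \left[ \frac{I_i - a_i}{a_i} + \frac{J_i - b_i}{b_i} \right].
\end{align*}
The last bracket is at most $(I_i + J_i - a_i - b_i)/(\nu\lambda_i)$, as we check in three cases.
\begin{itemize}
\item If $\sqrt{\kappa_i} \le \nu\lambda_i \le \kappa_i$, then $a_i = b_i = \nu\lambda_i$ and equality holds.
\item If $\nu\lambda_i > \kappa_i$, then $b_i = \nu\lambda_i > a_i = \kappa_i$ and $I_i - a_i \le 0$.
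\item If $\nu\lambda_i < \sqrt{\kappa_i}$, then $a_i = b_i = \sqrt{\kappa_i}$ and $I_i + J_i - a_i - b_i \ge 0$.
\end{itemize}
Summing and using \eqref{eq:water} and \eqref{eq:budget} gives $\KL(\Pi \| Q_*) \le L$.

Write $D = \KL(\Pi \| Q_*)$ and $N = e^{D + t}$, so that $t \ge \e d$. Define
\[
\zeta^2 = e^{-t/4} + 2\sqrt{\Pi(\log w > D + t/2)}.
\]
When $\zeta < 1$, \citet[Theorem 1.2]{chatterjee} show that the self-normalized estimate has error at most $2\zeta \norm{\varphi}_{L^2(\Pi)}/(1 - \zeta)$ with probability at least $1 - 2\zeta$. Since $|\nabla \log w(x)| \le 2(1 + \lambda_+)|x|$, Lemma~\ref{lemma:concentration} gives $\zeta \le e^{-cd}$.
\end{proof}

For the lower bound, we take a Gaussian with a random mean and modify its potential, away from its typical set, so that the mode moves to the origin. We then shift the mean by a perturbation supported near the typical set. Points chosen in advance are unlikely to meet the perturbation.

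The modification is the smooth convex interpolation construction of \citet{taylor} and \citet{azagra}, which we include in full. The choice of variances and the bound on the likelihood ratio follow the pattern of coding arguments for parallel Gaussian channels \citep{cover}.

\begin{proof}[Proof of Proposition~\ref{proposition:lower}]
All constants depend only on $\lambda_-$, $\lambda_+$ and $\e$. Since $\nu \le 1 + 1/\lambda_-$, the numbers $a_i, b_i$ are bounded and $0 \le L = O(d)$.

\medskip
\noindent\textit{Step 1: A Gaussian location model.}
Fix $\eta \in (0,1)$ so small that $(1 - \eta)L - 2\eta d \ge L - \e d/2$. Define
\[
\tilde a_i = (1 - \eta)a_i + \eta\sqrt{\kappa_i}, \qquad
\tilde b_i = (1 - \eta)b_i + \eta\sqrt{\kappa_i}, \qquad
\tilde L = \frac12 \sum_i \log \frac{\tilde a_i \tilde b_i}{\kappa_i}.
\]
Concavity of the logarithm gives $\tilde L \ge (1 - \eta)L$, and \eqref{eq:water} gives
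\begin{equation}
\label{eq:slack}
\sum_i \frac{1 + \kappa_i - \tilde a_i - \tilde b_i}{\lambda_i} = \eta \sum_i \frac{\sqrt{\kappa_i} - 1}{\sqrt{\kappa_i} + 1} \ge 5\beta d
\end{equation}
for a constant $\beta > 0$.

Put $A = \diag(\tilde a_i)$ and $U = \diag(\tilde b_i/\kappa_i)$. Since $\tilde a_i, \tilde b_i \ge \sqrt{\kappa_i}$, we have $U \succeq A^{-1}$. Let
\[
\mu \sim N(0, U - A^{-1}), \qquad X \mid \mu \sim \Gamma_\mu = N(\mu, A^{-1}).
\]
Write $p_\mu$ for the density of $\Gamma_\mu$ and $q = \E p_\mu$ for the density of $N(0, U)$. The function $G_0(x) = \log[p_\mu(x)/q(x)]$ has $\E G_0(X) = \tilde L$. For each fixed $x$ it also has $\E e^{G_0(x)} = 1$, so
\begin{equation}
\label{eq:hidden}
\Prob(G_0(x) \ge t) \le e^{-t} \qquad \text{for all } x \in \R^d \text{ and } t \in \R.
\end{equation}

\medskip
\noindent\textit{Step 2: Typical sets.}
For $0 \le \delta \le \lambda_-/4$ and $k \in \R$, let $\Lambda_\delta = \Lambda - 2\delta I$, write $\norm{\cdot}_* = \norm{\cdot}_{\Lambda_\delta^{-1}}$, and define
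\begin{align*}
\ell_\mu(x) &= \tfrac12 \norm{x - \mu}_A^2 - \tfrac12 (1 + \delta)|x|^2 + k, \\
G_1(x) &= \ell_\mu(x) - \tfrac12 \norm{\nabla \ell_\mu(x)}_*^2, \\
G_2(x) &= \ip{x}{\nabla \ell_\mu(x)} - \ell_\mu(x) - \tfrac12 \norm{\nabla \ell_\mu(x)}_*^2.
\end{align*}
At $\delta = 0$,
\[
\E[X_i \partial_i \ell_\mu(X)] = 1 - U_{ii}, \qquad \E[\partial_i \ell_\mu(X)^2] = \tilde a_i - 2 + U_{ii},
\]
so $\E[G_1(X) + G_2(X)]$ equals the left side of \eqref{eq:slack}. For general $\delta$ it differs from this by $O(\delta d)$.

Fix $\delta > 0$ so small that this expectation is at least $4\beta d$ and $1 + \delta \le \tilde a_i \le \kappa_i - \delta$ for all $i$. The latter is possible because $\sqrt{\kappa_i} \le \tilde a_i \le \kappa_i - \eta(\kappa_i - \sqrt{\kappa_i})$. It ensures $0 \preceq \nabla^2 \ell_\mu \preceq \Lambda_\delta$. Then choose the non-random number $k$, which may depend on $d$ and $\Lambda$, so that
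\[
\E G_1(X) = \E G_2(X) \ge 2\beta d.
\]

Let $R = 2(1 + 1/\lambda_-)$, so that $\E|\mu|^2 \le \E|X|^2 \le Rd/2$. Define the bounded open set
\[
S_\mu = \{ x : G_0(x) > \tilde L - \eta d, \ G_1(x) > \beta d, \ G_2(x) > \beta d, \ |x|^2 < Rd \}.
\]
Up to additive constants, the variables $G_j(X)$, $|X|^2$ and $|\mu|^2$ are quadratic forms of bounded operator norm in a standard Gaussian vector in $\R^{2d}$. By Lemma~\ref{lemma:concentration}, with probability at least $1 - e^{-cd}$,
\[
G_0(X) \ge \tilde L - \eta d/2, \qquad G_1(X), G_2(X) \ge 3\beta d/2, \qquad |X|^2, |\mu|^2 \le 3Rd/4.
\]
The gradients of $G_j$ and $\ell_\mu$ are $O(\sqrt{d})$ when $|x|, |\mu| = O(\sqrt{d})$. We can therefore fix a constant $r \in (0,1)$ with two properties. On the event above, the closed ball $\mathbb{B}(X, r\sqrt{d})$ lies in $S_\mu$. In addition,
\begin{equation}
\label{eq:radius}
r\sqrt{d} \, |\nabla \ell_\mu(y)| \le \beta d \qquad \text{whenever } |y|^2, |\mu|^2 \le Rd.
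\end{equation}
Call $\mu$ \textit{good} if $|\mu|^2 \le Rd$ and
\begin{equation}
\label{eq:good}
\Gamma_\mu\big( \{ x : \mathbb{B}(x, r\sqrt{d}) \subseteq S_\mu \} \big) \ge 1 - e^{-cd}.
\end{equation}
After decreasing $c$, Markov's inequality shows that $\mu$ is good with probability at least $1 - e^{-cd}$.

\medskip
\noindent\textit{Step 3: Moving the mode to the origin.}
Fix a good $\mu$. For $y \in S_\mu$, define the affine function
\begin{align*}
h_y(z) &= \ell_\mu(y) + \ip{\nabla \ell_\mu(y)}{z - y} + \tfrac12 \norm{\nabla \ell_\mu(y)}_*^2 \\
&= \ip{\nabla \ell_\mu(y)}{z} - G_2(y).
\end{align*}
Set
\[
h(z) = \max\Big\{ 0, \sup_{y \in S_\mu} h_y(z) \Big\}, \qquad
\hat\ell(x) = \inf_z \Big\{ h(z) + \tfrac12 \norm{x - z}_{\Lambda_\delta}^2 \Big\}.
\]
The function $h$ is finite, non-negative and convex. Hence $\hat\ell$ is non-negative and convex, and $\hat\ell - \frac12 \norm{\cdot}_{\Lambda_\delta}^2$ is concave. By \eqref{eq:radius}, $h$ vanishes on $\mathbb{B}(0, r\sqrt{d})$, and so does $\hat\ell$.

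We claim that $\hat\ell = \ell_\mu$ on $S_\mu$. For $x \in S_\mu$, replacing $h$ by $h_x$ in the infimum gives $\hat\ell(x) \ge \ell_\mu(x)$. For the reverse inequality, take $z = x - \Lambda_\delta^{-1} \nabla \ell_\mu(x)$. For every $y \in S_\mu$,
\begin{align*}
h_y(z) + \tfrac12 \norm{x - z}_{\Lambda_\delta}^2
&= \ell_\mu(y) + \ip{\nabla \ell_\mu(y)}{x - y} + \tfrac12 \norm{\nabla \ell_\mu(x) - \nabla \ell_\mu(y)}_*^2 \\
&\le \ell_\mu(x),
\end{align*}
because $\ell_\mu$ is quadratic with $0 \preceq \nabla^2 \ell_\mu \preceq \Lambda_\delta$. Also $\frac12 \norm{x - z}_{\Lambda_\delta}^2 \le \ell_\mu(x)$ because $G_1(x) > 0$. This proves the claim. Since $\ell_\mu > 0$ on $S_\mu$, it also follows that $S_\mu$ is disjoint from $\mathbb{B}(0, r\sqrt{d})$.

Let $\bar\ell_\mu$ be the convolution of $\hat\ell$ with a smooth even probability density supported in the unit ball. It is smooth, satisfies $0 \preceq \nabla^2 \bar\ell_\mu \preceq \Lambda_\delta$, and vanishes on $\mathbb{B}(0, r\sqrt{d} - 1)$. Since $\nabla \ell_\mu$ is affine, $\nabla \bar\ell_\mu(x) = \nabla \ell_\mu(x)$ whenever $\mathbb{B}(x, 1) \subseteq S_\mu$.

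\medskip
\noindent\textit{Step 4: A hidden shift of the mean.}
Fix smooth functions $\chi_1, \chi_2 : \R \to [0,1]$. Let $\chi_1$ equal $0$ on $(-\infty, -2\eta]$ and $1$ on $[-\eta, \infty)$. Let $\chi_2$ equal $1$ on $[r^2, R]$ and vanish outside $[r^2/2, 2R]$. Define
\[
\psi_\mu(x) = \sqrt{d} \, x_1 \, \chi_1\left( \frac{G_0(x) - \tilde L}{d} \right) \chi_2\left( \frac{|x|^2}{d} \right).
\]
Then $\psi_\mu(x) = \sqrt{d} \, x_1$ on $S_\mu$. On the support of $\psi_\mu$ we have $|x| = O(\sqrt{d})$, and the two cutoff factors have gradients $O(d^{-1/2})$ and Hessians of norm $O(d^{-1})$. The operator norm of $\nabla^2 \psi_\mu$ is therefore at most a constant $K$.

Put $\xi = \min\{ \delta/K, r/2 \}$. For $s \in [0, \xi]$, let $\Pi_{\mu,s}$ have the potential
\[
f_{\mu,s}(x) = \tfrac12 (1 + \delta)|x|^2 + \bar\ell_\mu(x) - s\psi_\mu(x).
\]
Then $I \preceq \nabla^2 f_{\mu,s} \preceq I + \Lambda$. For large $d$, $f_{\mu,s}(x) = (1 + \delta)|x|^2/2$ on $\mathbb{B}(0, r\sqrt{d}/2)$. Thus $\Pi_{\mu,s} \in \F(\Lambda)$, and all these potentials agree on the unit ball.

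Let $\mu_s = \mu + s\sqrt{d} \, e_1/\tilde a_1$, where $e_1$ is the first coordinate vector. Whenever $\mathbb{B}(x, 1) \subseteq S_\mu$,
\[
\nabla f_{\mu,s}(x) = A(x - \mu_s).
\]
Since $|\mu_s - \mu| \le r\sqrt{d}/2$, \eqref{eq:good} shows that this identity holds with $\Gamma_{\mu_s}$-probability at least $1 - e^{-cd}$. Everywhere else, its two sides differ by $O(|x| + \sqrt{d})$. By Cauchy-Schwarz and \eqref{eq:lsi},
\begin{equation}
\label{eq:close}
\left| \int x \, d\Pi_{\mu,s} - \mu_s \right|^2 \le 2\KL(\Gamma_{\mu_s} \| \Pi_{\mu,s}) \le e^{-cd}.
\end{equation}

\medskip
\noindent\textit{Step 5: The estimation error.}
Let $n = \lceil 2/\e \rceil$ and consider $s \in \{ \xi/n, 2\xi/n, \ldots, \xi \}$. By \eqref{eq:close}, the first coordinates of the $n$ means are separated by at least $2c_1\sqrt{d}$ for a constant $c_1 > 0$.

Give the estimator the common restriction $(1 + \delta)|x|^2/2$ on the unit ball, and draw $\mu$ independently of its seed. Its evaluation points are then independent of $\mu$. By \eqref{eq:hidden}, the probability that one of them has $G_0 \ge \tilde L - 2\eta d$ is at most
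\[
N e^{-\tilde L + 2\eta d} \le e^{-\e d/2}.
\]
By Fubini's theorem, there is a good $\mu$ for which all the points lie in the open set $\{ G_0 < \tilde L - 2\eta d \}$ with probability at least $1 - e^{-cd}$.

On that set $\psi_\mu = 0$. With the same seed, the estimator then returns the same number for all $n$ targets. This number is at distance less than $c_1\sqrt{d}$ from at most one of the $n$ values being estimated. For some $s$, the probability of an error below $c_1\sqrt{d}$ is therefore at most $1/n + e^{-cd} \le \e$.

\medskip
\noindent\textit{Step 6: The divergence.}
For any $Q$, \eqref{eq:hidden} gives $\E Q(S_\mu) \le e^{-\tilde L + \eta d}$. Hence $Q(S_\mu) \le 2e^{-\tilde L + \eta d}$ for some good $\mu$. By \eqref{eq:good}, \eqref{eq:close} and Pinsker's inequality, $\Pi_{\mu,0}(S_\mu) \ge 1 - e^{-cd}$. The data processing inequality now gives, for large $d$,
\[
\KL(\Pi_{\mu,0} \| Q) \ge \Pi_{\mu,0}(S_\mu) \log \frac{1}{Q(S_\mu)} - \log 2 \ge L - \e d. \qedhere
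\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:size}]
Fix $\e \in (0, 1/2)$. Self-normalized importance sampling is a one-round estimator, and $\varphi(x) = x_1$ has $\norm{\varphi}_{L^2(\Pi)} \le \sqrt{d}$. For large $d$, Propositions~\ref{proposition:kl} and \ref{proposition:lower} give
\[
e^{L - \e d} \le N_* \le \lceil e^{L + \e d} \rceil, \qquad
L - \e d \le \inf_Q \sup_{\Pi \in \F(\Lambda)} \KL(\Pi \| Q) \le L.
\]
Since $\e$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:msc}]
Represent the proposal kernel as a measurable function of the current state and a uniform random variable. Draw $Y_1, \ldots, Y_N$ and the uniform variables for the first $T$ proposals of each chain in advance. For each chain and each possible starting point $Y_j$, the sequences of acceptances and rejections generate at most $2^T - 1$ proposed points. None of these points depends on $f$.

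The values of $f$ at these points and at the $Y_j$, at most $NM2^T$ in total, suffice to carry out the resampling and the first $T$ steps of every chain. Return the MSC estimate if all chains have stopped by then, and zero otherwise. This is a one-round estimator, and Proposition~\ref{proposition:lower} applies.
\end{proof}

\end{document}
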